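# A tight trade-off between incentive cost and social welfare on a lattice with rare cooperators

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent simulations suggest that the cheapest way to reward a population into cooperation is not the best way for its social welfare. We determine how large this conflict is for the Donation Game with $4/3<b/c<2$. The population consists of $Z$ agents on a large periodic square lattice who imitate their best neighbour. Rewards have efficiency $a\le1$, and cooperators are random and sufficiently rare when interference begins. We optimise over all reward schemes that reach full cooperation, including adaptive and individually targeted ones. If the expected welfare loss may be at most $\lambda Z$, with $\lambda$ above a constant, the least expected cost is $(4c-2b)Z/a+\Theta(\sqrt Z+Z/\lambda)$. Cost-minimising schemes therefore lose $\Omega(Z^{3/2})$ in welfare, whereas a neighbourhood-based scheme loses $O(Z)$. When each agent initially cooperates with probability one half, we prove the upper bound in this formula but not the lower bound. For that start we also show that the least cost per agent jumps upwards as $b/c$ increases through $2$.

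## 1 Introduction

An institution can spread cooperation in a population of imitators by paying cooperators. Such interventions are usually judged by the cooperation they produce and the money they use [1, 2, 3]. Neither measure records what the population forgoes while it waits for cooperation to arrive.

Nguyen et al. [4] proposed judging them by social welfare, that is, total payoff net of the institution's spending. On a square lattice they simulated population-based (POP) and neighbourhood-based (NEB) schemes. The reward that minimised cost differed from the one that maximised welfare, about $2.6$ against $3.0$ in one experiment.

That comparison tunes a single reward level within fixed families of schemes. It does not show how much welfare is at stake, or whether a better scheme would remove the conflict. We ask:

- **RQ1:** How far can the cost of full cooperation be reduced if every reward scheme is allowed?
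- **RQ2:** How much welfare must be given up to approach that cost?

Our contributions concern large lattices, deterministic imitation and reward efficiency $a\le1$.

- For the Donation Game with $4/3<b/c<2$ and sufficiently rare cooperators, we find the least cost with its exact leading constant. We also determine the trade-off between excess cost and welfare loss up to constant factors (Theorem 1). Minimising cost multiplies the least possible welfare loss by $\Omega(\sqrt Z)$.
- For the half-cooperating start of [4], the same games and $a=1$, maximising welfare can cost arbitrarily many times the minimum (Corollary 2).
- For that start and the lattice game simulated in [4], no scheme that reaches full cooperation improves on a suitable NEB scheme by more than a constant factor, in cost or in welfare loss (Theorem 2).

## 2 Literature review

In well-mixed populations, Han and Tran-Thanh [1] and Duong and Han [2] studied the minimisation of incentive cost. Welfare objectives were analysed in [4] and developed further in [5]. On lattices, Han et al. [3] introduced POP and NEB and found that local information saves money. Wang et al. [6] optimised time-dependent incentive levels in structured populations. To our knowledge, no earlier work determines the trade-off between cost and welfare over all targeted schemes.

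Our update rule is that of Nowak and May [7]. The closest analytical work is by Jiménez et al. [8], who studied a reward shared by all cooperators in the lattice Donation Game. They showed that one cooperator grows into a rhombus as long as each share exceeds $4c$. They also showed that a rhombus surrounded by defectors survives without rewards when $b>2c$. Theorem 2 uses the smallest such rhombus, with the further observation that it withstands arbitrary surroundings.

Targeted incentives have been treated algorithmically for asynchronous imitation [9] and for time-bounded threshold diffusion [10]. Our dynamics are not monotone, since adding a cooperator can enrich a defector and destroy other cooperators.

We borrow three standard ideas. These are the perimeter argument from bootstrap percolation (see [11]), the formula for the length of a minimum spanning tree in terms of component counts (see [12]), and the counting of short paths through sparse random sets (compare [13]). Bootstrap percolation has previously been applied to lattice games without incentives [14].

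## 3 Models and Methods

This section defines the optimisation problem and records how the population behaves without rewards.

### 3.1 Problem setup

**Games on the lattice.** Agents occupy the torus $V=(\mathbb Z/L\mathbb Z)^2$, and $Z=L^2$. Each agent has four neighbours. We write $d$ for graph distance, $N[x]$ for $x$ together with its neighbours, and $N[A]=\bigcup_{x\in A}N[x]$.

In generation $t$ the cooperators form the set $C_t$ and the defectors the set $D_t$. Agent $x$ has $k_t(x)$ cooperating neighbours. Neighbours play a Prisoner's Dilemma with $T>R>P\ge S$ and $T+S<2R$. A cooperator and a defector with $k$ cooperating neighbours earn
$$\Pi_C(k)=kR+(4-k)S,\qquad \Pi_D(k)=kT+(4-k)P.$$
Our main theorem assumes
$$\Pi_C(3)<\Pi_D(1)<\Pi_C(4)<\Pi_D(2).\tag{H}$$
Under (H), put
$$\varepsilon=\Pi_D(1)-\Pi_C(3),\qquad \kappa=\min\{\varepsilon,\ \Pi_C(4)-\Pi_D(1),\ \Pi_D(2)-\Pi_C(4)\}.$$
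The Donation Game has $(T,R,P,S)=(b,b-c,0,-c)$. For this game, (H) means $4/3<b/c<2$, and $\varepsilon=4c-2b$.

**Interference schemes.** In generation $t$ the institution spends $\theta_t(y)\ge0$ on each cooperator $y$. The amounts may depend on the whole history and may be random. The *score* of a cooperator is its payoff plus $r_t(y)=a\theta_t(y)$, and the score of a defector is its payoff. We take $0<a\le1$, since for $a>1$ spending alone makes welfare unbounded.

All agents then update simultaneously. Agent $x$ copies a highest-scoring member of $N[x]$, called its *model*. Our results hold for every tie-breaking rule.

A scheme is *admissible* if, whenever $C_0\ne\emptyset$, it almost surely reaches $C_t=V$ and then stops paying. Its cost is $EC=\sum_{t,y}\theta_t(y)$.

**Social welfare.** As in [4], welfare is total payoff, including rewards, minus $EC$. Over any horizon that includes the arrival at $V$, it falls short of the welfare of an always cooperative population by
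$$\mathcal L=\sum_t\big[(2R-T-S)\,e_{CD}(t)+2(R-P)\,e_{DD}(t)\big]+(1-a)EC.$$
Here $e_{CD}$ and $e_{DD}$ count the edges with one and two defectors. Maximising welfare means minimising this *welfare loss*.

Let $W=\sum_t|D_t|$. Since $e_{CD}(t)+2e_{DD}(t)=4|D_t|$, there are constants $\nu_1,\nu_2>0$ such that
$$\nu_1W\le\mathcal L-(1-a)EC\le\nu_2W.\tag{1}$$
In the Donation Game, $\nu_1=\nu_2=4(b-c)$. If $C_0=\emptyset$ nothing can be done, and we set $EC=W=\mathcal L=0$.

**Initial population.** Fix $0<p\le1/2$ and an integer $m\ge0$. In the *$(p,m)$ start*, agents cooperate independently with probability $p$ in generation $-m$. They evolve without rewards until the institution arrives in generation $0$. The start used in [4] is $(1/2,0)$.

Under (H), set
$$q=p\,(7/8)^{\lfloor m/2\rfloor},\qquad v=8m^2+4m+1,\qquad \Lambda=508\,\varepsilon/\kappa .$$
We call the start *sparse* if
$$50\Lambda^2v^2q\le1.\tag{2}$$
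This holds for $m=0$ and every sufficiently small fixed $p$. It also holds for $p=1/2$ and every sufficiently large fixed $m$. The constants are not optimised: for $m=0$, condition (2) requires $p<10^{-7}$.

**Optimisation problem.** Define
$$E^*(\lambda)=\inf\{\mathbb E[EC]:\ \text{the scheme is admissible and }\mathbb E[\mathcal L]\le\lambda Z\},\qquad E_{\min}=E^*(\infty).$$
Throughout, $L$ is sufficiently large. Implicit constants may depend on the payoffs and on $a,p,m$, but not on $L$ or $\lambda$.

### 3.2 Analytical calculation

**Lemma 1.** *Assume (H). If $x\in C_{t+1}$ and nobody in $N[x]$ is paid in generation $t$, then $x\in C_t$ and $k_t(x)\ge3$.*

*Proof.* This is clear if $N[x]\subseteq C_t$. Otherwise $N[x]$ contains both strategies, and hence a defector scoring at least $\Pi_D(1)$. The model $y$ of $x$ must then have $k_t(y)=4$. Thus $x\in C_t$ and $y\ne x$.

Consider the two neighbours of $x$ in the directions perpendicular to $x-y$. Each is adjacent to $x$ and to another neighbour of $y$. If either defected, it would score at least $\Pi_D(2)>\Pi_C(4)$. So both cooperate. ∎

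Fix a horizontal and a vertical unit vector. A *staircase* is a path whose steps are all among these two vectors. From a site with at least three cooperating neighbours, one of the two steps leads to a cooperator.

**Lemma 2.** *Assume (H) and any $(p,m)$ start.*

*(a) For $j<L$, the probability that $C_0$ contains a $j$-step staircase with a given origin and given directions is at most $p(7/8)^{\lfloor j/2\rfloor}$.*

*(b) Any $j$ given sites at mutual distances greater than $2m$ all lie in $C_0$ with probability at most $q^j$.*

*(c) There is $\alpha>0$ such that any $j$ given consecutive sites of a row all lie in $D_0$ with probability $O(e^{-\alpha j})$.*

*Proof.* (a) Lemma 1 gives $C_0\subseteq C_{-m}$. In $C_{-m}$, the expected number of sites reachable from a cooperator by a two-step staircase is $2p^2+p(2p-p^2)\le7/8$. The continuation from such a site depends on fresh sites, so the bound follows by induction.

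(b) Applying Lemma 1 backwards in time, each $x\in C_0$ is the origin of an $m$-step staircase in $C_{-m}$. This event has probability at most $q$ and depends only on the ball of radius $m$ about $x$. These balls are disjoint.

(c) If the ball of radius $m$ about $x$ lies in $C_{-m}$, then $x\in C_0$. Among the $j$ sites, at least $\lfloor j/(2m+1)\rfloor$ have disjoint balls. ∎

**The NEB benchmark.** Fix $\theta^*$ with $a\theta^*>\Pi_D(4)-\Pi_C(0)$. By NEB we mean the scheme that spends $\theta^*$ on each cooperator with fewer than four cooperating neighbours.

Paid agents outscore all defectors, so $C_{t+1}=N[C_t]$. Nobody is paid twice, and therefore
$$EC\le\theta^*Z,\qquad W=\sum_xd(x,C_0).$$
By Lemma 2(c), whose proof does not use (H), NEB has expected cost and loss $O(Z)$. Under (H), or when $m=0$, we have $\mathbb E|D_0|\ge Z/2$. In these cases every scheme has expected loss $\Omega(Z)$, so the least expected loss is $\Theta(Z)$.

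## 4 Results

We first state the trade-off, then prove the lower bound and give a scheme that attains it. The last part treats the start used in [4].

### 4.1 The trade-off between cost and welfare

**Theorem 1.** *Assume (H) and $0<a\le1$, and fix a $(p,m)$ start. There are positive constants $K_1,K_2,\lambda_0$ such that the following hold for all large $L$ and all $\lambda\in[\lambda_0,\infty]$.*

*(i) If the start is sparse, then $aE^*(\lambda)\ge\varepsilon Z+K_1(L+Z/\lambda)$.*

*(ii) Whether or not the start is sparse, $aE^*(\lambda)\le\varepsilon Z+K_2(L+Z/\lambda)$.*

**Corollary 1.** *Assume (H), $0<a\le1$ and a sparse start. Then $aE_{\min}=\varepsilon Z+\Theta(\sqrt Z)$. For $0\le\delta\le1$, every admissible scheme with expected cost at most $(1+\delta)E_{\min}$ has*
$$\mathbb E[\mathcal L]=\Omega\!\left(\frac{Z}{\delta+Z^{-1/2}}\right).$$
*In particular, every scheme within $O(\sqrt Z)$ of the least expected cost has expected loss $\Omega(Z^{3/2})$. Some such scheme has expected loss $O(Z^{3/2})$.*

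*Proof.* Take $\lambda=\infty$ for the first claim. For the second, apply (i) with $\lambda=\max\{\lambda_0,\mathbb E[\mathcal L]/Z\}$ to get $Z/\lambda=O(\delta Z+L)$. For the last, take $\lambda=L$ in (ii). ∎

The reason for the trade-off is that converting a defector costs at least $\varepsilon$, and this price is available only along a straight front. Corners cost extra, and new front can be created only at extra cost. A cheap scheme therefore has little front and is slow. The main difficulty is to show that the initial cooperators offer no shortcut, although each one that is kept saves a conversion.

### 4.2 Lower bound for all interference schemes

Fix any run that reaches $V$, and continue it for ever without payments. Steps 1 to 4 are deterministic.

A *birth* is a pair $(x,t+1)$ with $x\in C_{t+1}\setminus C_t$. A *death* is a pair $(x,t)$ with $x\in C_t\setminus C_{t+1}$.

**Step 1: the price of a birth.** For $y\in C_t$, let $n(y,t)$ be the number of defectors whose model is $y$. Define the *excess* of $(y,t)$ as $r_t(y)-\varepsilon\,n(y,t)$.

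Suppose $n(y,t)\ge1$, and put $j=4-k_t(y)\ge n(y,t)$. Since $y$ scores at least $\Pi_D(1)$, we have $r_t(y)\ge\varepsilon+(j-1)(R-S)$. Also $R-S-\varepsilon=\Pi_C(4)-\Pi_D(1)\ge\kappa$. Hence
$$r_t(y)-\varepsilon\,n(y,t)\ge(j-1)\kappa.\tag{3}$$
So no excess is negative. Call $(y,t)$ *overpaid* if its excess is at least $\kappa$.

**Lemma 3.** *Suppose $y\in C_t$ and $(y,t)$ is not overpaid.*

*(a) The score of $y$ is less than $\Pi_D(2)$.*

*(b) If a defector copies $y$, then $k_t(y)=3$.*

*(c) If $k_t(y)\le3$ and $y$ scores at least $\Pi_D(1)$, then a defector copies $y$.*

*Proof.* If $n(y,t)\ge1$, then (3) forces $j=n(y,t)=1$. The score is then below $\Pi_C(3)+\varepsilon+\kappa\le\Pi_C(4)$.

If $n(y,t)=0$, then $r_t(y)<\kappa$. The score is then below $\Pi_C(4)+\kappa\le\Pi_D(2)$. When $k_t(y)\le3$ it is below $\Pi_C(3)+\varepsilon=\Pi_D(1)$. ∎

We now isolate the cooperators that are connected to the final state. Among the pairs $(x,t)$ with $t\ge0$ and $x\in C_t$, link $(x,t)$ to $(y,t')$ if $d(x,y)\le2$ and $|t-t'|\le1$. Let $M$ be the connected component that contains the fully cooperative generations. Put
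$$M_t=\{x:(x,t)\in M\},\qquad Q=M_0 .$$
Call a point of $M$ *marked* if it is a death or is overpaid. Define
$$X=\#\{\text{deaths in }M\}+\#\{\text{overpaid points in }M\}+\#\{\text{births outside }M\}.$$
There are at most $X$ marked points.

The total reward $aEC$ equals $\varepsilon$ times the number of births, plus the sum of all excesses. Within $M$, births outnumber deaths by exactly $Z-|Q|$. Since $\kappa\le\varepsilon$,
$$aEC\ge\varepsilon Z-\varepsilon|Q|+\kappa X.\tag{4}$$

**Step 2: corners cost extra.** Call $x\in M_t$ a *corner* if $k_t(x)\le2$. Let $\gamma_t$ be the number of corners in $M_t$.

**Lemma 4.** *Let $x\in M_t$.*

*(a) If $x$ has a defecting neighbour $z$ with $k_t(z)\ge2$, then $N[x]\times\{t\}$ contains a marked point.*

*(b) If $x$ is a corner, then $N[x]\times\{t,t+1\}$ contains a marked point.*

*Proof.* (a) Either $(x,t)$ is a death, or the model of $x$ is a cooperator scoring at least $\Pi_D(2)$. Such a model is overpaid by Lemma 3(a).

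(b) Suppose $N[x]\times\{t\}$ has no marked point. Then $x\in C_{t+1}$, and its model $y$ is a cooperator that is not overpaid. As $x$ has a defecting neighbour, $y$ scores at least $\Pi_D(1)$. Lemma 3(b,c) gives $k_t(y)\ge3$, so $y\ne x$. Choose coordinates with $y=(0,0)$ and $x=(1,0)$.

By (a), if $(0,1)$ cooperates then so does $(1,1)$, and likewise for $(0,-1)$ and $(1,-1)$. Since $k_t(x)\le2$ and $k_t(y)\ge3$, exactly one of $(0,\pm1)$ cooperates. By symmetry let it be $(0,-1)$. Then $(1,-1)$ cooperates, while $(0,1)$ and $(1,1)$ defect.

By Lemma 3(c), $(0,1)$ copies $y$. By (a), the only cooperating neighbour of $(1,1)$ is $x$, and by Lemma 3(b) no defector copies $x$. So in generation $t+1$ the site $(1,1)$ defects and has the cooperating neighbours $x$ and $(0,1)$. Now apply (a) to $x$ in generation $t+1$. ∎

Each marked point accounts for at most ten corners, so
$$\sum_t\gamma_t\le10X.\tag{5}$$

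**Step 3: the front is short.** A *boundary edge* of $A\subseteq V$ is an ordered pair $(x,z)$ of neighbours with $x\in A$ and $z\notin A$. Let $\partial A$ be the number of these edges. If $(x,z)$ is a boundary edge of $M_t$, then $z\in D_t$. Put
$$Y=4|Q|+104X.$$

**Lemma 5.** *For every $t$, we have $\partial M_t\le Y$ and $|C_t|\le|C_0|+(t+1)Y$. If $|C_0|\le Z/4$, then*
$$Y\ge\max\Big\{L,\ \frac{Z^2}{16W}\Big\}.\tag{6}$$

*Proof.* Call a boundary edge $(x,z)$ of $M_{t+1}$ *exceptional* if there is a marked point within distance $2$ of $x$ in generation $t$ or $t+1$. Over all generations, there are at most $2\cdot13\cdot4\,X=104X$ exceptional edges.

We map the other boundary edges $(x,z)$ of $M_{t+1}$ injectively to boundary edges of $M_t$. For such an edge $z\in D_t$, since otherwise $(z,t)$ would be a death in $M$.

- If $x\in C_t$, map the edge to itself.
- Otherwise $x$ copies a neighbour $y\neq z$, and $k_t(y)=3$ by Lemma 3(b). Suppose $z-x$ were perpendicular to $x-y$. Then $y'=y+z-x$ would lie in $M_t$ and, being unmarked, in $C_{t+1}$. In generation $t+1$ the defector $z$ would have the cooperating neighbours $x$ and $y'$. By Lemma 4(a), the edge would be exceptional. Hence $z-x=x-y$, and we map $(x,z)$ to $(y,x)$.

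Each rule is injective. The first gives edges whose second site is in $D_{t+1}$, and the second gives edges whose second site is in $C_{t+1}$. So the whole map is injective, and $\partial M_t\le\partial Q+104X\le Y$.

Each birth in $M$ crosses a boundary edge of the preceding generation, so there are at most $Y$ such births per generation. There are at most $X\le Y$ other births in total. This proves the bound on $|C_t|$.

Now let $|C_0|\le Z/4$. Then $|D_t|\ge Z/2$ for $t=0$ and whenever $t+1\le Z/(4Y)$. These are at least $Z/(8Y)$ generations, so $W\ge Z^2/(16Y)$.

Finally, suppose $Y<L$. Since $|M_t|$ grows by at most $Y\le Z/4$ per generation, some $M_t$ has between $Z/4$ and $Z/2$ sites. It meets at least $L/2$ rows or at least $L/2$ columns, say rows. If it contains no full row, these rows each contribute two boundary edges. If it contains a full row, it meets every column, and at least $L/2$ columns are not full. Either way $\partial M_t\ge L$, a contradiction. ∎

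**Step 4: the set $Q$ lies on a short path.** The *length* of an ordering $x_1,\dots,x_n$ is $\sum_i d(x_i,x_{i+1})$.

**Lemma 6.** *The set $Q$ has an ordering of length at most $12|Q|+248X$.*

*Proof.* Fix $t\ge0$. Join two sites of $Q$ if their distance is at most $2t+2$, and let $n_t$ be the number of connected classes.

Following models backwards shows that every $(x,t')\in M$ with $t'\le t$ has $d(x,Q)\le t$. Label this point by the unique class within distance $t$ of $x$. Linked points receive the same label.

Every label occurs in $M_t$. Indeed, $M$ contains a path from any point of $Q\times\{0\}$ to arbitrarily late generations, and the label is constant until the path first reaches generation $t$. Thus $M_t$ splits into $n_t$ nonempty parts with no edges between them.

At most $\gamma_t$ parts contain a corner. Any other part contains an infinite staircase, so it meets every row or every column, say every column. If it has fewer than $L$ boundary edges, it contains a full column. It then meets every row, and so also contains a full row. At most one part can contain both a full row and a full column. Therefore
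$$n_t-1\le\gamma_t+Y/L .$$
Since $n_t=1$ when $2t+2\ge L$, inequality (5) gives
$$\sum_t(n_t-1)\le10X+Y/2=2|Q|+62X.$$

Take a minimum spanning tree of $Q$ for the distance $d$. By Kruskal's algorithm, exactly $n_t-1$ of its edges are longer than $2t+2$. Its length is the sum over $j\ge0$ of the number of edges longer than $j$. This is at most
$$2|Q|+2\sum_t(n_t-1)\le6|Q|+124X.$$
A depth-first ordering of the tree has at most twice this length. ∎

**Step 5: a sparse start has no large set on a short path.** Put $n_*=3v\log_2Z$.

**Lemma 7.** *For a sparse start, the following holds with probability at least $1-1/Z$. Every ordering of every set $A\subseteq C_0$ with $|A|\ge n_*$ has length at least $\Lambda|A|$.*

*Proof.* Suppose some ordering is shorter. A ball of radius $2m$ has $v$ sites. So we can greedily select $j\ge|A|/v\ge3\log_2Z$ sites of $A$ at mutual distances greater than $2m$. In the inherited order they have length at most $\ell j$, where $\ell=\Lambda v$.

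The number of sequences of $j$ sites with length at most $\ell j$ is at most
$$Ze^{j}\Big(\sum_{z\in\mathbb Z^2}e^{-\|z\|_1/\ell}\Big)^{j-1}\le Z\big(e(1+2\ell)^2\big)^j\le Z(25\ell^2)^j .$$
By Lemma 2(b) and (2), the failure probability is at most $\sum_{j\ge3\log_2Z}Z2^{-j}\le1/Z$. ∎

**Proof of Theorem 1(i).** Let $\mathcal G$ be the event that $C_0\ne\emptyset$ and the conclusion of Lemma 7 holds. By Lemma 2(c), $\mathbb P(\mathcal G)\ge1-2/Z$.

Work on $\mathcal G$. Ordering $C_0$ along a Hamiltonian path of $V$ shows that $|C_0|\le\max\{n_*,Z/\Lambda\}\le Z/4$. So (6) applies.

If $|Q|\ge n_*$, Lemmas 6 and 7 give $(\Lambda-12)|Q|\le248X$. Since $\Lambda-12\ge496\,\varepsilon/\kappa$, this yields $\varepsilon|Q|\le\kappa X/2$. In all cases, therefore,
$$\varepsilon|Q|\le\kappa X/2+\varepsilon n_*,\qquad Y\le106X+4n_* .$$
Substitute these into (4). As $Y\ge L$ and $n_*=O(\log L)$, for large $L$ we obtain
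$$aEC-\varepsilon Z\ \ge\ \frac{\kappa Y}{212}-2\varepsilon n_*\ \ge\ \frac{\kappa Y}{250}\ \ge\ \frac{\kappa}{250}\max\Big\{L,\frac{Z^2}{16W}\Big\}.\tag{7}$$
This holds for every run that starts in $\mathcal G$ and reaches $V$.

Suppose $\mathbb E[\mathcal L]\le\lambda Z$. Then $\mathbb E[W]\le\lambda Z/\nu_1$ by (1), and the Cauchy–Schwarz inequality gives $\mathbb E[\mathbf 1_{\mathcal G}/W]\ge\nu_1\mathbb P(\mathcal G)^2/(\lambda Z)$. Taking expectations in (7),
$$a\,\mathbb E[EC]\ge\varepsilon Z-2\varepsilon+\frac{\kappa\,\mathbb P(\mathcal G)^2}{250}\max\Big\{L,\frac{\nu_1Z}{16\lambda}\Big\}.$$
This proves (i). ∎

### 4.3 An algorithm attaining the bound

The scheme builds a few horizontal bands of cooperators and lets the other cooperators die out. It then widens each band by one row on each side per generation.

> **Algorithm 1: band sweep.** The input is an integer $s$ with $8\le s\le L$.
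>
> 1. Choose *base rows* whose cyclic spacings lie in $[s,2s)$. If one of them contains no member of $C_0$, use NEB instead.
> 2. Assign each site $x$ to a nearest base row, at distance $h(x)\le s$. Let $g(x)$ be the distance along that row from the column of $x$ to the nearest member of $C_0$ in the row.
> 3. Until everyone cooperates, pay in generation $t$ the members of
> $$F_t=\{y:\ h(y)\le(t-s)^+,\ h(y)+g(y)\le t\}.$$
> Each $y\in F_t$ receives
> $$r_t(y)=\Big(\max_{z\in D_t,\ d(z,y)\le2}\Pi_D(k_t(z))-\Pi_C(k_t(y))\Big)^++\frac{2^{-t}}{Z},\tag{8}$$
> where the first term is zero if there is no such $z$.

**Proof of Theorem 1(ii).** All implicit constants below are independent of $s$. By Lemma 2(c), NEB is used with probability $O(Le^{-\alpha L})$. It has $EC=O(Z)$ and $W\le LZ$, so its contribution is negligible. Set $g=0$ on that event. Then $\mathbb P(g(x)\ge j)=O(e^{-\alpha j})$.

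*Correctness.* Put
$$w_t=\max\{1,t-s\},\qquad B_t=\{x:h(x)\le w_t\},\qquad A_t=\{x\in B_t:h(x)+g(x)\le t\}.$$
Then $A_0\subseteq C_0$, $F_t\subseteq A_t$, and
$$A_{t+1}\subseteq N[F_t]\subseteq B_{t+1}.\tag{9}$$
For the first inclusion, move one step towards the assigned base row. From a site already on that row, move towards its nearest initial cooperator, or stay put if $g=0$.

The reward (8) makes a cooperator $y$ outscore every defector within distance $2$, so $N[y]\subseteq C_{t+1}$. By induction $A_t\subseteq C_t$, and in particular only cooperators are paid. Each $x$ lies in $A_t$ for all $t\ge2s+g(x)$. The scheme is therefore admissible, with $\mathbb E[W]=O(sZ)$.

*Regular payments.* The second terms of (8) sum to at most $2$. The first term is bounded and depends only on the strategies within distance $3$ of $y$. Call a payment *regular* if $C_t$ and $B_t$ agree on those sites. Its first term can then be computed as if $C_t=B_t$.

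The set $B_t$ consists of bands of at least three rows. Each of the at most $L/s$ gaps between bands is exactly one row wide in at most one generation. Payments within distance $2$ of such a row total $O(Z/s)$.

Elsewhere, defectors have at most one cooperating neighbour. The first term of (8) is then zero if $k_t(y)=4$, and equals $\varepsilon$ if $k_t(y)=3$. The latter requires $h(y)=w_t$, which for $y\in F_t$ forces $t=s+h(y)$. So it occurs at most once per site. Regular payments therefore total at most $\varepsilon Z+O(Z/s)$.

*Other payments.* Charge each remaining payment to a pair $(x,t)$ with $d(x,y)\le3$ of one of two kinds:

- a *missing* pair, with $x\in B_t\setminus C_t$;
- a *stray* pair, with $x\in C_t\setminus B_t$ and $h(x)\le w_t+3$.

Each pair is charged at most $25$ times. It suffices to show that the expected number of pairs is $O(Z/s)$.

A missing pair has $t<h(x)+g(x)$. Each of the $O(Z/s)$ sites with $h(x)\le1$ is thus missing at most $g(x)+1$ times. Any other site enters $B_t$ at time $s+h(x)$, so it is missing at most $(g(x)-s)^+$ times. The expected total is $O(Z/s+Ze^{-\alpha s})=O(Z/s)$.

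A stray pair has $t<2s$, and for each $t$ there are $O(Z/s)$ possible sites. By (9) and Lemma 1,
$$z\in C_{u+1}\setminus B_{u+1}\quad\Longrightarrow\quad z\in C_u\setminus B_u\ \text{ and }\ k_u(z)\ge3.\tag{10}$$
Let $(x,t)$ be stray and put $j=\min\{t,\lfloor s/2\rfloor-2\}$. Consider staircases from $x$ that move to the right and towards the farther of the two base rows enclosing $x$. For $j$ steps they remain in $\{h\ge2\}$, which is the complement of $B_u$ for all $u\le j$.

By (10), $x\in C_j$, and we can successively choose such a staircase $x=x_0,\dots,x_j$ with $x_i\in C_{j-i}$. By (10) again, the whole staircase lies in $C_0$. Lemma 2(a) bounds the probability of this by $(7/8)^{\lfloor j/2\rfloor}$. These bounds sum to $O(1)$ over $t<2s$, so the expected number of stray pairs is $O(Z/s)$.

*Conclusion.* We have shown that $a\,\mathbb E[EC]\le\varepsilon Z+O(Z/s)$. By (1), $\mathbb E[\mathcal L]\le KsZ$ for some constant $K$. Take $\lambda_0=8K$ and $s=\min\{L,\lfloor\lambda/K\rfloor\}$. ∎

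### 4.4 Half of the population cooperating at the start

We now take the $(1/2,0)$ start of [4], to which Theorem 1(i) does not apply.

#### Case 1: the Donation Game with $4/3<b/c<2$

**Corollary 2.** *For these games, the $(1/2,0)$ start and $a=1$, we have $E_{\min}\le(4c-2b)Z+O(\sqrt Z)$. Every admissible scheme that minimises the expected welfare loss has expected cost at least $11bZ/32$.*

*Proof.* The first claim is Theorem 1(ii). For $a=1$ we have $\mathcal L=4(b-c)W$. Every scheme satisfies $C_{t+1}\subseteq N[C_t]$, and NEB attains equality. So a scheme that minimises the expected loss has $C_1=N[C_0]$ almost surely.

Suppose a cooperator with $j$ defecting neighbours converts a defector that has at least two cooperating neighbours. It needs a reward of at least $2b-((4-j)b-4c)>jb$, and it converts at most $j$ agents. Each such defector therefore costs at least $b$. Their expected number in generation $0$ is $\frac12\cdot\frac{11}{16}Z$. ∎

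For $b=1.2$ and $c=0.61$, maximising welfare on a large lattice thus costs more than ten times the minimum. The guaranteed ratio tends to infinity as $b/c\uparrow2$.

#### Case 2: games with $\Pi_C(3)<\Pi_D(2)<\Pi_C(4)$

This case contains the Donation Game with $2<b/c<4$. It also contains the game $R=1$, $P=S=0$ with $3/2<T<2$, which [4] simulates at $T=1.8$.

**Theorem 2.** *Assume $\Pi_C(3)<\Pi_D(2)<\Pi_C(4)$, $0<a\le1$ and the $(1/2,0)$ start. Put*
$$\eta=\min\{\Pi_D(2)-\Pi_C(3),\ \Pi_D(1)-\Pi_C(1)\}>0.$$
*Then $aE_{\min}\ge2^{-21}\eta\lfloor L/7\rfloor^2$. Hence NEB is within a constant factor of both the least expected cost and the least expected loss among admissible schemes.*

*Proof.* Consider the following pattern of $21$ sites, centred at the origin of a $7\times7$ box. The dots and all other sites are arbitrary.
$$\begin{matrix}\cdot&D&D&D&\cdot\\ D&D&C&D&D\\ D&C&C&C&D\\ D&D&C&D&D\\ \cdot&D&D&D&\cdot\end{matrix}$$
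We claim that the pattern persists in any generation in which every reward in the box is below $\eta$.

Each defector of the pattern has at most two cooperating neighbours, so the centre outscores it. The five cooperators therefore survive.

Any cooperator adjacent to a defector of the pattern scores less than $\Pi_C(3)+\eta\le\Pi_D(2)$. The defectors $(\pm1,\pm1)$ score $\Pi_D(2)$. So they and their eight defecting neighbours keep defecting.

By symmetry only $(2,0)$ remains. If $(3,0)$ cooperates, then $(2,0)$ itself scores $\Pi_D(2)$. Otherwise it scores $\Pi_D(1)$, while its only cooperating neighbour scores less than $\Pi_C(1)+\eta\le\Pi_D(1)$. In both cases it keeps defecting, which proves the claim.

An admissible scheme must therefore give a reward of at least $\eta$ in every box that initially contains the pattern. There are $\lfloor L/7\rfloor^2$ disjoint boxes, and each contains the pattern with probability $2^{-21}$. The statement about NEB follows from Section 3.2. ∎

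Theorems 1(ii) and 2 together reveal a discontinuity in the Donation Game. Fix $c$ and the $(1/2,0)$ start. Then
$$\limsup_{L\to\infty}\frac{aE_{\min}}Z\le4c-2b\quad\text{for }\tfrac43<\tfrac bc<2,\qquad\liminf_{L\to\infty}\frac{aE_{\min}}Z\ge\frac{4c-b}{49\cdot2^{21}}\quad\text{for }2<\tfrac bc<4.$$
As $b/c\to2$, the first bound tends to zero and the second to a positive constant. Slightly reducing the benefit of cooperation can therefore make full cooperation cheaper. Above the threshold, small clusters of cooperators sustain rings of defectors that must be paid for one by one. Below it, those clusters disappear unaided.

## 5 Conclusions and Future Work

For the lattice Donation Game with $4/3<b/c<2$, efficiency $a\le1$ and a sparse start, no reward scheme removes the conflict between cost and welfare that [4] observed in simulation. The least cost per agent tends to $(4c-2b)/a$. Keeping the welfare loss per agent below $\lambda$ requires an extra cost per agent of order $1/\lambda$, for $\lambda$ between a large constant and $\sqrt Z$. An institution that insists on the least cost loses $\Omega(\sqrt Z)$ times more welfare than necessary.

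These results are asymptotic, and our constants give no useful lower bound at the size $L=100$ simulated in [4]. We have not proved Theorem 1(i) for an institution that acts immediately on a half-cooperating population. For the game simulated in [4], Theorem 2 leaves open how much welfare an exactly cost-minimising scheme loses. It would also be useful to learn whether a similar trade-off holds under Fermi updating, where fronts do not stay straight.
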